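# How Hard Is Your Choice? Item Shares and the Cost of Learning Mixed Multinomial Logits from Top-$l$ Lists

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation system sees a short list of favourites from each consumer, and from such lists it must work out which consumers share a taste and what that taste is. Ammar, Oh, Shah and Voloch [2] posed this as label assignment for a mixture of $K$ multinomial logit (MNL) models on $n$ items. Their guarantee covers a fixed number of components with geometric weights in random orders. We let $K$ grow, and ask what determines the computational cost when the components are placed arbitrarily.

Suppose that no item holds more than a $1/H$ share of the weight in any component, and put $s=\log n/\log H$. We prove two results.

1. Lists of length $l=O(s\varepsilon^{-2}\log(K/\varepsilon))$ suffice to estimate a consumer's weights to Hellinger error $\varepsilon$ in time $\mathrm{poly}(n)(K/\varepsilon)^{O(s)}$, provided $H\ge l^7$. No rank, separation or minimum-weight condition is needed. The algorithm also learns the mixture, and it assigns labels when the components are $\varepsilon$ apart.

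2. For statistical query algorithms, the exponent $s$ is necessary up to a constant factor. If $K\ge n^3$, $(\log K)^2\le H\le n^c$ and $l\le H/8$, with $c$ a small constant, then it costs $K^{\Omega(s)}$ just to tell a heterogeneous population from a single uniform MNL.

In the range where both results apply, the cost of this test is $K^{\Theta(\log n/\log H)}$, although polynomially many samples would suffice without limits on computation. The lower bound comes from a cancellation. One percent of the consumers, each with two mild favourites, can erase the low-order statistics of all the others.

## Model and Problem Statement

This section defines the model, the learning tasks and the measure of cost. Logarithms are natural unless marked otherwise.

**The MNL Model:** positive weights $w=(w_1,\dots,w_n)$ generate a top-$l$ list $x=(x_1,\dots,x_l)$ of distinct items with probability

$$P_w(x)=\prod_{t=1}^{l}\frac{w_{x_t}}{\sum_{y\notin\{x_1,\dots,x_{t-1}\}}w_y}.\tag{1}$$

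The *share* of item $y$ is $w_y/\sum_{y'}w_{y'}$. We compare normalized weights by the Hellinger distance, $h(w,w')^2=\frac12\sum_y(\sqrt{w_y}-\sqrt{w'_y})^2$. The uniform vector is $\bar w=(1/n,\dots,1/n)$.

**The MMNL Model:** in the mixed MNL (MMNL) model, a consumer draws a type $k\in[K]$ with probability $\alpha_k$ and reports one list from $P_{w^k}$. Consumers are independent.

**Definition 1.** *A mixture is $H$-spread if every share in every component is at most $1/H$. It is heterogeneous if two independent consumers have $h(w^k,w^{k'})\ge1/12$ with probability at least $0.9$.*

Throughout, $1<H\le n$ and $s=\log n/\log H\ge1$. Algorithms are given $n$, $K$ and $H$.

**Problem Statement:** we consider three tasks: deciding which consumers have the same type, estimating the weights of a given consumer, and estimating the mixing measure $\sum_k\alpha_k\delta_{w^k}$.

At a small enough constant error, each task solves the *heterogeneity test*, which is to distinguish the single model $P_{\bar w}$ from a heterogeneous $H$-spread mixture. One checks, respectively, whether most pairs of consumers are matched, whether most estimates are near $\bar w$, or whether the estimated measure is near $\delta_{\bar w}$. We therefore state the lower bound for this test.

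**Statistical Queries:** a query is a function $\phi(x,x')\in[-1,1]$ of two lists. An oracle of tolerance $1/T$ returns any number within $1/T$ of its expectation for two independent consumers (cf. [9], [7]). Queries about a single list are a special case. An algorithm has *cost* $T$ if it makes at most $T$ adaptive queries of tolerance $1/T$.

**Previous Work:** exact identifiability of these mixtures is studied in [17], and mixtures of two MNLs in [4]. Oh and Shah [14] learn many components from pairwise comparisons under rank and incoherence conditions. Nguyen and Zhang [13] combine spectral clustering with EM. For independent repeated choices, [15] and [10] treat arbitrary components with sample sizes exponential in $K$.

On the negative side, [2] constructs indistinguishable limiting mixtures for lists of length $2\log_2K+1$, and [12] proves local-query lower bounds for Mallows mixtures. We know of no earlier algorithm for top-$l$ lists that is polynomial in $K$ without conditions on how the components relate to one another. We also know of no earlier lower bound in terms of shares.

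## Main Results

We give the lower bound first, then the algorithm and the conditions under which it succeeds.

**A Lower Bound:** the obstruction below is computational, and it persists for lists much longer than $\log K$.

**Theorem 1.** *Let $c=10^{-4}$ and let $n$ be sufficiently large. Suppose $K\ge n^3$, $(\log K)^2\le H\le n^c$ and $l\le H/8$, and put $T=K^{cs}$. There is a distribution over heterogeneous $H$-spread mixtures with at most $K$ components that has the following property. For every algorithm of cost $T$, with probability at least $1-1/T$, the exact answers for $P_{\bar w}$ are valid answers to all its queries about the mixture.*

For example, $K=n^3$ and $H=\mathrm{polylog}(n)$ force cost $n^{\Omega(\log n/\log\log n)}$.

The data themselves are sufficient once $l\ge C\log K$. Keep the first $\lceil C\log K\rceil$ items of each list. In a heterogeneous mixture, the components with $h(w^k,\bar w)\ge1/24$ have total mass at least $2/3$. Their next-item laws stay at constant Hellinger distance from uniform, so each of their list laws has affinity at most $K^{-2}$ with $P_{\bar w}$. The mixture is therefore at total variation distance at least $1/2$ from $P_{\bar w}$. Rounding the parameters leaves $\exp(O(nK\log K))$ candidates, and $O(nK\log K)$ samples suffice to check one distinguishing event for each.

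**The Sample Graph:** as in [2], we join similar consumers by an edge. Two short lists of the same type will usually have no item in common, so we learn the similarity measure from the population. For $\varepsilon,\delta\in(0,1/2)$, set

$$B=\lceil\varepsilon^{-2}\rceil,\qquad a=\frac{\varepsilon^2\delta}{1600K^2},\qquad J=\lceil\log_2(1/a)\rceil,\qquad \gamma=10^{-3},\qquad q=\lceil C_1sJ\rceil,$$

where $C_1$ is a large absolute constant.

**Definition 2.** *A probe $G$ consists of real matrices $G_{t,y}$, for $t\in[B]$ and $y\in[n]$, of compatible sizes and operator norm at most one. For a block $x$ of $B$ items and a distribution $p$ on items, let*

$$G(x)=G_{B,x_B}\cdots G_{1,x_1},\qquad G[p]=\mathbb E_{x\sim p^{\otimes B}}G(x).$$

*The signature $\hat G(x)$ of a longer sequence is the average of $G$ over its first $q$ disjoint blocks.*

**Algorithm 1** Learned Neighbors

1: Initialize $\mathcal G=\emptyset$.
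2: **repeat** $K^2$ times:
3: &emsp;Restrict to pairs of consumers whose resampled lists (defined below) have signatures within $6\gamma$ for all $G\in\mathcal G$.
4: &emsp;Use Lemma 7 to find $J$ probes with nearly the largest response on these pairs.
5: &emsp;Add them to $\mathcal G$.
6: Join fresh lists $x,x'$ if $\|\hat G(x)-\hat G(x')\|\le2\gamma$ for all $G\in\mathcal G$.

**Clustering:** the labels are the connected components of the graph. The estimate $\hat w(x)$ is the empirical distribution of the last item on the lists adjacent to $x$ in a fresh reference pool. Applying metric $K$-median to these estimates gives a mixture.

**Sufficient Conditions:** the only condition on the components is that they are spread.

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Let $l_0=\lceil Cs\varepsilon^{-2}\log(K/(\varepsilon\delta))\rceil$. Suppose the mixture is $H$-spread with $H\ge l_0^7$, and $l\ge l_0$. With $n^C(K/(\varepsilon\delta))^{Cs}$ samples and time, the algorithm achieves the following.*

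*(i) For any $N$ further consumers, with probability at least $1-N\delta$, the graph joins every pair of the same type and no pair with $h(w^k,w^{k'})\ge\varepsilon$. If all components are $\varepsilon$ apart, the partition is then correct.*

*(ii) A further consumer, with type $k$ and list $x$, has $h(\hat w(x),w^k)\le\varepsilon$ with probability at least $1-\delta$.*

*(iii) The output mixture has at most $K$ components. Its mixing measure has expected transportation distance $O(\varepsilon+\delta)$ from the true one, with ground metric $h$.*

*The probes can be found by statistical queries alone, at the same cost.*

For $H=n^{\Omega(1)}$ the algorithm is fully polynomial, and at constant accuracy it uses lists of length $O(\log K)$. One more query, for the edge probability, turns it into a heterogeneity test. Combining the two theorems gives the following.

**Corollary 3.** *Let $n$ be large, $K\ge n^3$, $(\log K)^{15}\le H\le n^c$ and $C's\log K\le l\le H/8$, for a large constant $C'$. The least cost of solving the heterogeneity test with probability $2/3$ is $K^{\Theta(\log n/\log H)}$.*

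Note that Theorem 2 does not cover the geometric weights of [2], which are not spread. Theorem 1 restricts statistical query algorithms only.

## Proof of Theorem 1

Hiding a moment-matched mixture in unknown coordinates is a standard route to such bounds (cf. [6]). The difficulty is to match moments using MNL components with small shares. We let the weights diffuse away from $\bar w$, and cancel the effect of the diffusion with components that favour two items. Notation in this section is local to it.

**Two Facts about Lists:** formula (1) also defines $P_v$ for complex $v$. Call a positive vector $w$ *light* if $|\sum_yw_y-1|+l\max_yw_y\le1/(8l)$. Part (a) below is a Pólya urn identity, for which we claim no novelty.

**Lemma 1.** *(a) For $a\ge0$ and $W=\sum_yw_y$, we have $P_w=\sum_y(w_y/W)P_{w+ae_y}$.*

*(b) If $w$ is light, then $P_v$ is analytic and $\|P_v\|_1\le2$ on the complex ball $\|v-w\|_1\le1/(8l)$.*

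*Proof.* (a) Fix $x$. Let $W_t$ be the weight remaining before step $t$, and let $\pi_t=\prod_{j\le t}W_j/(W_j+a)$. Then

$$\sum_yw_y\frac{P_{w+ae_y}(x)}{P_w(x)}=\sum_{t=1}^l(w_{x_t}+a)\pi_t+W_{l+1}\pi_l.$$

Since $(w_{x_t}+a)\pi_t=W_t\pi_{t-1}-W_{t+1}\pi_t$, the right side equals $W$.

(b) Every denominator is within $1/(4l)$ of $1$, and $\|v\|_1\le1+1/(4l)$. Hence $\|P_v\|_1\le\frac43e^{1/4}<2$. ∎

**Hidden Features:** put $d=\lceil H^{28}\rceil$ and $D=\lfloor\log K/(180\log H)\rfloor$. Then $ld\le n^{1/100}$, $100\le D\le\sqrt H$, $2^{-H}\le n^{-D}$ and $T\le n^{D/25}$.

Draw $\xi_1,\dots,\xi_n$ independently and uniformly from the sphere of radius $\sqrt d$ in $\mathbb R^d$. For $b\in\mathbb C^d$, using the bilinear dot product, define

$$f_y(b)=(b\cdot\xi_y)^2-b\cdot b,\qquad w_y(b)=\frac{1+f_y(b)}n.$$

Each $f_y$ is harmonic in $b$ and has mean zero over $\xi_y$. Also $|f_y(b)|\le8d$ for $|b|\le2$.

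Let $\mathcal E$ be the event that both of the following hold:

- $|\xi_y\cdot\xi_{y'}|\le d^{3/4}$ for all $y\ne y'$.
- Every monomial of degree at most six in the coordinates of $\xi_y$ has average over $y$ within $n^{-1/3}$ of its mean.

Concentration on the sphere and Hoeffding's inequality give $\mathbb P(\mathcal E)\ge1/2$. The hard mixture is built from $\xi$ conditioned on $\mathcal E$.

On $\mathcal E$ we have $|\sum_yf_y(b)|\le n^{3/4}$ for $|b|\le2$. For $b$ in the real ball $\mathbb B=\{|b|^2\le1/2\}$, the vector $w(b)$ is therefore light, with entries at most $d/n$.

**Two Favourites:** put $m=\lceil H\rceil$ and $\theta=1/(4H)$. Markov's inequality says that $|g'(0)|\le(2m^2/\theta)\max_{[0,\theta]}|g|$ for polynomials $g$ of degree less than $m$. By duality and Carathéodory's theorem, there are at most $m+1$ nodes $a_i\in[0,\theta]$ and reals $\eta_i$ with

$$g'(0)=\sum_i\eta_ig(a_i)\ \text{ for all such }g,\qquad 1\le S:=\sum_i|\eta_i|\le32H^3.$$

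In particular $\sum_i\eta_i=0$. Set $\lambda=12S^2d^{3/4}$, and write $\Delta$ for the Laplacian in $b$.

**Lemma 2.** *On $\mathcal E$, for each $b\in\mathbb B$, some $H$-spread mixture of at most $(m+1)^2n^2$ components has a list law within $8\cdot2^{-H}$ in $\ell_1$ of $(1-\Delta/\lambda)P_{w(b)}$.*

*Proof.* Write $w=w(b)$ and $u_y=b\cdot\xi_y$. The weights are harmonic, so

$$\Delta P_{w(b)}=\sum_{y,y'}\kappa_{yy'}\,\partial_y\partial_{y'}P_w,\qquad \kappa_{yy'}=\nabla w_y\cdot\nabla w_{y'}=\frac4{n^2}\big(u_yu_{y'}\,\xi_y\cdot\xi_{y'}-u_y^2-u_{y'}^2+|b|^2\big).$$

From $nw_y\ge\frac12+u_y^2$ we get $|\kappa_{yy'}|\le(2|\xi_y\cdot\xi_{y'}|+24)w_yw_{y'}$. Consequently

$$|\kappa_{yy'}|\le3d^{3/4}w_yw_{y'}\quad(y\ne y'),\qquad|\kappa_{yy}|\le w_y.\tag2$$

We use the components $w+a_ie_y+a_je_{y'}$, all of whose shares are at most $1/H$. Choose $(i,j)$ with probability $|\eta_i\eta_j|/S^2$, and draw $y$ in proportion to $w$. With probability $1/2$ set $y'=y$. Otherwise draw $y'$ in proportion to $w+a_ie_y$. By Lemma 1(a), applied once or twice, this mixture has list law exactly $P_w$.

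Given $(i,j)$, the pair $(y,y')$ has probability at least $w_yw_{y'}/4$, and at least $w_y/4$ if $y=y'$. Now subtract $\eta_i\eta_j\kappa_{yy'}/\lambda$ from the probability of $(i,j,y,y')$. By (2) the result is nonnegative. It still sums to one because $\sum_i\eta_i=0$.

It remains to bound the error. Let $g(a,a')=P_{w+ae_y+a'e_{y'}}$. By Lemma 1(b) and Cauchy's estimate, its Taylor coefficient of order $(r,r')$ has $\ell_1$ norm at most $2(16l)^{r+r'}$. The differentiation rule is exact on the terms with $r,r'<m$, and $16l\theta\le1/2$. Hence

$$\Big\|\sum_{i,j}\eta_i\eta_jg(a_i,a_j)-\partial_y\partial_{y'}P_w\Big\|_1\le16S^22^{-m}.$$

Finally, (2) gives $\sum_{y,y'}|\kappa_{yy'}|/\lambda\le1/(2S^2)$. ∎

**Lemma 3.** *There are nonnegative measures $\nu_\partial$ on the boundary of $\mathbb B$ and $\nu_\circ$ on $\mathbb B$, of combined mass one and with at most $(d+1)^{2D}$ atoms each, such that*

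$$\Lambda F:=\int F\,d\nu_\partial+\int(F-\Delta F/\lambda)\,d\nu_\circ$$

*equals $F(0)$ for every polynomial $F$ of degree at most $2D$. The mass of $\nu_\circ$ is at most $0.01$, and $\nu_\partial$ has isotropic second moments. Neither measure depends on $\xi$.*

*Proof.* Run Brownian motion $Z_t$ with generator $\Delta$ from $0$. Stop it when it reaches the boundary or when an independent exponential clock of rate $\lambda$ rings. Let $\nu_\partial$ and $\nu_\circ$ be the corresponding two parts of the law of the stopping point. The process

$$e^{-\lambda t}F(Z_t)+\int_0^te^{-\lambda r}(\lambda F-\Delta F)(Z_r)\,dr,$$

stopped at the boundary, is a bounded martingale. This gives $\Lambda F=F(0)$.

The mean exit time is $1/(4d)$, so $\nu_\circ$ has mass at most $\lambda/(4d)=O(1/H)$. The measure $\nu_\partial$ is rotation invariant. By Carathéodory's theorem on the compact supports, we can replace each measure by one with at most $(d+1)^{2D}$ atoms and the same moments up to degree $2D$. ∎

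**The Mixture:** for each atom $b$ of $\nu_\partial$ take the component $w(b)$. For each atom $b$ of $\nu_\circ$ take the mixture of Lemma 2. The result is $H$-spread and has at most $n^2H^{60D}\le K$ components. Its list law $P$ satisfies

$$\|P-\Lambda P_{w(\cdot)}\|_1\le8\cdot2^{-H}.\tag3$$

We check that it is heterogeneous. By isotropy, two independent boundary types have $\mathbb E(b\cdot b')^2=1/(4d)$. So with probability at least $0.9$, two consumers have boundary types with $(b\cdot b')^2\le1/8$. Put $X=nw_y(b)$ and $X'=nw_y(b')$. On $\mathcal E$, the moments of the sphere give

$$\operatorname{avg}_y(X-X')^2=\tfrac{4d}{d+2}\big(\tfrac14-(b\cdot b')^2\big)+o(1)\ge0.49,\qquad\operatorname{avg}_y(X^3+X'^3)\le7.01.$$

Since $(X-X')^2(X+X')\le X^3+X'^3$, Cauchy–Schwarz yields

$$\tfrac12\operatorname{avg}_y(\sqrt X-\sqrt{X'})^2\ge\tfrac14\operatorname{avg}_y\frac{(X-X')^2}{X+X'}\ge\frac{0.49^2}{4\cdot7.01}>0.008.$$

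Normalizing the weights changes this by $o(1)$, so $h\ge1/12$.

**Lemma 4.** *For each fixed query $\phi$,*

$$\mathbb E\big[\big(P^{\otimes2}(\phi)-P_{\bar w}^{\otimes2}(\phi)\big)^2\,\big|\,\mathcal E\big]\le n^{-2D/5}.$$

*Proof.* Let $\Phi(v,v')=\sum_{x,x'}\phi(x,x')P_v(x)P_{v'}(x')$, and let $\Phi_j$ be its homogeneous Taylor term of degree $j$ at $(\bar w,\bar w)$. By Lemma 1(b), $|\Phi_j|\le4(8l)^j$ on the unit $\ell_1$ ball of $\mathbb C^{2n}$. Polarization loses a factor $j^j/j!\le e^j$. Thus every entry of the symmetric coefficient tensor of $\Phi_j$ has modulus at most $4(8el)^j$.

Fix complex $b,b'$ of norm at most $2$, and put $Y_j=\Phi_j(f(b)/n,f(b')/n)$. Expand $\mathbb E|Y_j|^2$ over the unconditioned features. A term vanishes if some item occurs exactly once among its $2j$ indices. The other terms involve at most $j$ items, so there are at most $4^jn^jj^{2j}$ of them. Therefore

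$$\|Y_j\|_{L^2}\le4\Big(\frac{128e\,ldj}{\sqrt n}\Big)^j\le n^{-j/4}\qquad(1\le j\le n^{1/8}).$$

For larger $j$ we use analyticity. The $Y_j$ are the Taylor coefficients of $z\mapsto\Phi(\bar w+zf(b)/n,\ \bar w+zf(b')/n)$. On $\mathcal E$ and for $|z|\le2$, all denominators are within $1/2$ of $1$. This function is then analytic and bounded by $(34d)^{2l}$, so $\sum_{j>n^{1/8}}|Y_j|\le2^{-H}$. Altogether,

$$\Big\|\mathbf 1_{\mathcal E}\Big(\Phi(w(b),w(b'))-\sum_{j\le D}Y_j\Big)\Big\|_{L^2}\le2n^{-D/4}.\tag4$$

Each $Y_j$ is a homogeneous polynomial of degree $2j$ in $(b,b')$. By Lemma 3, $\Lambda\otimes\Lambda$ sends $\sum_{j\le D}Y_j$ to $\Phi(\bar w,\bar w)$.

Write each second derivative in $\Lambda$ as a Cauchy integral over a unit circle. Then $\Lambda$ is integration against a complex measure on $\{|b|\le2\}$ of total variation at most $3d$, and this measure does not depend on $\xi$. By (3), (4) and Minkowski's inequality, the conditional $L^2$ norm in the lemma is at most $\sqrt2\,(18d^2n^{-D/4}+17\cdot2^{-H})\le n^{-D/5}$. ∎

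To finish, fix the algorithm's coins and give it the exact answers for $P_{\bar w}$. Its queries are then independent of $\xi$. By Lemma 4 and Chebyshev's inequality, some answer is invalid with probability at most $T^3n^{-2D/5}\le1/T$. This proves Theorem 1. ∎

## Proof of Theorem 2

Comparing pairs of samples, and building low-dimensional spaces one degree at a time, are ideas from work on Gaussian mixtures [11], [5]. Our semidefinite program follows the Gram-matrix method for quantum query algorithms [3]. The determinant potential is that of linear bandits (cf. [1]).

Normalize the weights and truncate lists to length $l=l_0$. Put

$$L=JB,\qquad\tau=80^{-J}/10,\qquad M=\lfloor H^{1/3}\rfloor.$$

For large $C$ we have $l\ge qB+2L$ and $M\ge100l^2$. The quantities $K$, $L$ and $1/\tau$ are all $2^{O(J)}$. Below, "polynomial" means polynomial in $n$ and $2^{sJ}$.

**From Lists to Independent Draws:** we first show that a list is a random sample from a larger hidden set.

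**Lemma 5.** *For each component $w$ there is an exchangeable random sequence $z=(z_1,\dots,z_M)$ of distinct items whose law is at most $2w^{\otimes M}$ pointwise. Its first $l$ entries are within total variation $2e^{-M/16}$ of a randomly shuffled list from $P_w$.*

*Proof.* Generate the ranking by independent exponential clocks of rates $w_y$. Condition on the time $t$ and the item $y^*$ of arrival number $l+1$. The set $S$ of the first $l$ items then has probability proportional to $\prod_{y\in S}o_y$, where $o_y=e^{w_yt}-1$.

If $t\le M$, enlarge $S$ to a set $A$ by adding each $y\notin S\cup\{y^*\}$ independently with probability $g_y=4Mo_y/t$. Here

$$4Mw_y\le g_y\le4Mw_ye^{M/H}<1.$$

The probability of $(S,A)$ is proportional to $\prod_{y\in A}g_y\prod_{y\notin A\cup\{y^*\}}(1-g_y)$. So $S$ is a uniform $l$-subset of $A$.

Call the construction successful if $t\le M$ and $|A|\ge M$. By Chernoff bounds it fails with probability at most $2e^{-M/16}$. On success, shuffle $S$ and append $M-l$ random distinct elements of $A\setminus S$. Conditioned on success, this sequence is exchangeable.

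For the density bound, a given prefix has probability at most $(1-l/H)^{-l}\prod_{i\le l}w_{z_i}$. Put $j=M-l$. Given $S$, $t$ and $y^*$, a given continuation has probability $\big(\prod_{i>l}g_{z_i}\big)\,\mathbb E[V!/(V+j)!]$, where $V$ counts the other added items. Now

$$\mathbb E\frac{V!}{(V+j)!}=\int_0^1\frac{u^{j-1}}{(j-1)!}\,\mathbb E(1-u)^V\,du\le(\mathbb EV)^{-j},$$

because $\mathbb E(1-u)^V\le e^{-u\mathbb EV}$. Also $\mathbb EV\ge4M(1-(M+1)/H)$. The density relative to $w^{\otimes M}$ is therefore at most $e^{O(M^2/H)}$, and at most $2$ after conditioning on success. ∎

Let $p$ be the uniform distribution on $\{z_1,\dots,z_M\}$. Define the *resampled list* as follows. At position $t$, suppose that $i$ distinct items have been output so far. With probability $i/M$, repeat one of them chosen uniformly. Otherwise output $z_t$.

Given $p$, the outputs are independent draws from $p$. The procedure needs only $z_1,\dots,z_l$, and the algorithm runs it on the shuffled list. This biases a query by $O(e^{-M/16})$. That is below every tolerance we use, since $M\ge100l^2$ and $\log n=O(s\log M)$.

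**Chains:** fix a round of Algorithm 1. Let $\mu(k,p,k',p')$ be the probability that two consumers have these hidden values and pass the filter in line 3. The filter reads only the first $qB$ resampled draws. We work in $\mathcal H=L^2(\mu;\mathbb R^2)$.

A *chain* is a sequence of probes $G^1,\dots,G^J$ of compatible sizes, the first having one column. Its *response* is the $L^2(\mu)$ norm of the vector

$$\frac{G^J[p]-G^J[p']}2\cdots\frac{G^1[p]-G^1[p']}2.\tag5$$

Index the matrices of the chain as $G_{t,y}$ with $t\in[L]$. Let $e_\pm=(1,\pm1)^\top/\sqrt2$. Let $D_{t,y}$ act on $\mathcal H$ by $\operatorname{diag}(p_y,p'_y)$, followed by $e_+e_-^\top$ when $B$ divides $t$. Define the *states*

$$\Psi_0\equiv e_+,\qquad\Psi_t=\mathcal T_t\Psi_{t-1},\qquad\mathcal T_t=\sum_yG_{t,y}\otimes D_{t,y}.$$

Each state is a vector with coordinates in $\mathcal H$. The response equals $\|\Psi_L\|$. Each $\mathcal T_t$ is a pointwise contraction, since $p$ and $p'$ are probability vectors.

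At every step $t$, replace $p$ and $p'$ by point masses at fresh draws from them. This gives an estimator of $\Psi_t$ that has norm at most one and is unbiased given $(p,p')$. The same works for $D_{t,y}\Psi_{t-1}$. Using two disjoint segments of $L$ draws and the indicator of the filter, one query estimates any inner product between coordinates of such functions.

The next lemma is where the exponent $s$ arises.

**Lemma 6.** *Let $\omega^2=\tau^2/(32L^4)$. There is a subspace $\mathcal W\subseteq\mathcal H$ of dimension at most $m=2^{O(sJ)}$ such that $\|(1-\Pi_{\mathcal W})\Psi_t\|\le\omega$ for every chain and every $t$.*

*Proof.* Fix the two types. First let $z$ and $z'$ have independent entries, with empirical distributions $p$ and $p'$. Then $\Psi_t=\mathbb E_If_I(z,z')$. Here $I$ picks $t$ positions with replacement from each sequence, $|f_I|\le1$, and $f_I$ depends only on those positions.

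Take the orthogonal Hoeffding decomposition over the $2M$ entries. The component $f_I^{=A}$ vanishes unless $A\subseteq I$, an event of probability at most $(L/M)^{|A|}$. By Cauchy–Schwarz,

$$\sum_{|A|>r}\|\Psi_t^{=A}\|^2\le(L/M)^{r+1}\,\mathbb E_I\sum_A\|f_I^{=A}\|^2\le M^{-(r+1)/2}.$$

The sum of the remaining components is symmetric within $z$ and within $z'$. It is therefore a polynomial of degree at most $r$ in $(p,p')$. Let $\mathcal W$ consist of all such polynomials, chosen separately for each pair of types. Its dimension is at most $m=2K^2(2n+1)^r$.

By Lemma 5, passing to $\mu$ multiplies squared errors by at most $4$. Choose the least $r\ge0$ with $4M^{-(r+1)/2}\le\omega^2$. Then $r\log M=O(J)$, and so $r\log(2n+1)=O(sJ)$. ∎

**Finding a Chain:** the space $\mathcal W$ is unknown. We use it only to bound the length of the search.

**Lemma 7.** *In polynomial time and at polynomial query cost, one can find a chain whose response is within $3\tau$ of the supremum over all chains. Its matrices have $2^{O(sJ)}$ rows and columns.*

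*Proof.* For each $t\in[L]$ we keep a family $F_t\subset\mathcal H$, initially empty. Each iteration appends to $F_t$ the coordinates of at most one state. View $F_t$ as an operator with these columns, and put $S_t=F_tF_t^*$. After $R$ iterations, $\operatorname{tr}S_t\le R$.

*Step 1: subspaces.* Estimate the Gram matrix $F_t^*F_t$ by a symmetric matrix with operator error at most $1/2$. Let $V_t$ span the eigenvectors of the estimate with eigenvalue at least one. Put $U_t=F_tV_t$, with orthogonal projection $\Pi_t$. The true Gram form is at least $1/2$ on $V_t$ and at most $3/2$ on its complement. Hence

$$\dim U_t\le2R,\qquad\langle u,S_tu\rangle\le\tfrac32\|u\|^2\quad\text{for }u\perp U_t.\tag6$$

For a chain, define projected states by $\Phi_0=\Psi_0$ and $\Phi_t=\Pi_t\mathcal T_t\Phi_{t-1}$. Define its *leaks* and *residuals* by

$$\lambda_t=\|(1-\Pi_t)\mathcal T_t\Phi_{t-1}\|,\qquad r_t=\|(1-\Pi_t)\Psi_t\|.$$

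We have the two identities

$$\Psi_t-\Phi_t=\mathcal T_t(\Psi_{t-1}-\Phi_{t-1})+(1-\Pi_t)\mathcal T_t\Phi_{t-1}=\Pi_t\mathcal T_t(\Psi_{t-1}-\Phi_{t-1})+(1-\Pi_t)\Psi_t.$$

Together with $\lambda_t\le r_t+\|\Psi_{t-1}-\Phi_{t-1}\|$, they give

$$\|\Psi_t-\Phi_t\|\le\sum_{j\le t}\lambda_j,\qquad\lambda_t\le\sum_{j\le t}r_j.\tag7$$

*Step 2: optimizing over chains.* Let $E_t$ be an orthonormal basis of $U_t$, and let $E_0=\Psi_0$. Put

$$A_{t,y}=E_t^*D_{t,y}E_{t-1},\qquad (Q_t)_{yy'}=E_{t-1}^*D_{t,y}^*(1-\Pi_t)D_{t,y'}E_{t-1},$$

and write $A_t=[A_{t,1}\cdots A_{t,n}]$. The coordinates of $\Phi_t$ are the columns of $E_tZ_t$, where

$$Z_0=1,\qquad Z_t=\sum_yA_{t,y}Y_{t,y},\qquad Y_{t,y}=Z_{t-1}G_{t,y}^\top.$$

The block matrices $(X_t)_{yy'}=Y_{t,y}Y_{t,y'}^\top$ satisfy

$$X_t\succeq0,\qquad(X_t)_{yy}\preceq\Gamma_{t-1},\qquad\text{where }\Gamma_0=1,\ \ \Gamma_t=A_tX_tA_t^\top.\tag8$$

Moreover $\lambda_t^2=\operatorname{tr}(Q_tX_t)$ and $\|\Phi_L\|^2=\operatorname{tr}\Gamma_L$.

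Conversely, take a solution of (8), and suppose we have already realized $Z_{t-1}=\Gamma_{t-1}^{1/2}$. Factor $X_t=YY^\top$ with $Y$ square. The inequality $Y_yY_y^\top\preceq Z_{t-1}^2$ gives contractions $G_{t,y}$ with $Y_y=Z_{t-1}G_{t,y}^\top$, and these realize the leak at level $t$. To continue, choose by polar decomposition a contraction $O$ with $A_tYO=\Gamma_t^{1/2}$, and replace each $G_{t,y}$ by $O^\top G_{t,y}$.

Thus maximizing any one $\lambda_t^2$, or $\|\Phi_L\|^2$, over chains of all sizes is a semidefinite program. The recovered matrices have at most $2R+1$ rows and columns. The only exception is the last level in a leak problem, which may have $n$ times as many rows.

*Step 3: precision.* Form $E_t$ using the inverse square root of the Gram matrix on $V_t$, whose eigenvalues are at least $1/2$. Then $A_t$ and $Q_t$ are Lipschitz functions, with polynomial constants, of inner products that we can query.

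The map $Z\mapsto\sum_yA_{t,y}ZG_{t,y}^\top$ is a contraction in Frobenius norm. An error $\eta$ in each $A_{t,y}$ therefore changes $Z_t$ by at most $(1+n\eta)^L-1$, uniformly over chains.

To solve (8) numerically, relax its upper bounds to $\Gamma_{t-1}+\eta I$. This makes the program strictly feasible. The factorization now gives $Y_y=Z_{t-1}G_{t,y}^\top+\sqrt\eta\,G'^\top_{t,y}$, with both matrices contractions. Dropping the second term causes errors that add over the levels and total a polynomial multiple of $\sqrt\eta$. So all the optimizations can be done to any inverse polynomial accuracy.

*Step 4: the search.* In each iteration, use Steps 2 and 3 either to certify that $\lambda_t\le\tau/L$ for all chains and all $t$, or to find the first $t$ steps of a chain with $\lambda_t\ge\tau/(2L)$. In the second case, append the coordinates of $\Psi_j$ to $F_j$ for every $j\le t$, and repeat.

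To bound the number of iterations, consider the potential $\sum_j\log\det(I+S_j)$. By (7), the appended chain has $\sum_{j\le t}r_j^2\ge\tau^2/(4L^3)$. By (6) and Cauchy–Schwarz, every $\psi\in\mathcal H$ satisfies

$$\langle\psi,(I+S_j)^{-1}\psi\rangle\ge\tfrac25\|(1-\Pi_j)\psi\|^2.$$

So term $j$ of the potential grows by at least $\log(1+\frac25r_j^2)\ge r_j^2/4$. Each iteration gains at least $\tau^2/(16L^3)$.

On the other hand, apply Fischer's determinant inequality to $\mathcal W\oplus\mathcal W^\perp$. Lemma 6 then gives $\log\det(I+S_j)\le m\log(1+R)+R\omega^2$. Therefore

$$\frac{R\tau^2}{16L^3}\le Lm\sqrt R+\frac{R\tau^2}{32L^3},\qquad\text{so}\qquad R\le\Big(\frac{32L^4m}{\tau^2}\Big)^2=2^{O(sJ)}.$$

When the search stops, (7) gives $\|\Psi_L-\Phi_L\|\le\tau$ for every chain. Return a chain that maximizes $\|\Phi_L\|$ to within $\tau$. ∎

With samples, we answer each query by averaging over fresh pairs. Polynomially many pairs make all answers valid with probability at least $1-\delta/4$. We condition on this event.

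**Separating the Types:** Algorithm 1 produces $K^2J$ probes. Put $\beta=\tau^2/(10K^2J)$.

**Lemma 8.** *Fix a type $w$ and a probe $G$ of the size allowed by Lemma 7. Except with probability $\beta$, the signature of a list is within $\gamma$ of $G[w]$. Except with probability $\beta$, both $G[p]$ and the signature of the resampled list are within $\gamma$ of $G[w]$.*

*Proof.* We use the matrix Hoeffding inequality [16, Theorem 1.3, with dilation]. Consider $q$ independent identically distributed contractions with at most $b$ rows and columns. Their average deviates from its mean by more than $\gamma/3$ with probability at most $2be^{-q\gamma^2/288}$. Here $\log b=O(sJ)$, with a constant that does not depend on $C_1$.

Both the list and $z$ have density at most $2$ relative to independent draws from $w$. So their signatures are within $\gamma/3$ of $G[w]$, with at most twice that failure probability. The inequality also puts the resampled signature within $\gamma/3$ of $G[p]$.

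The resampled list differs from the prefix of $z$ in $j$ or more places with probability at most $(l^2/M)^j\le100^{-j}$. Fewer than $q\gamma/6$ changes move a signature by at most $\gamma/3$. For large $C_1$, the failure probabilities sum to at most $\beta$. ∎

Call type $k$ *common* if $\alpha_k\ge a$. Put $d_{\mathcal G}(k,k')=\max_{G\in\mathcal G}\|G[w^k]-G[w^{k'}]\|$, which is zero for empty $\mathcal G$.

**Lemma 9.** *At the end of Algorithm 1, any two common types with $h(w^k,w^{k'})\ge\varepsilon/3$ have $d_{\mathcal G}(k,k')>4\gamma$.*

*Proof.* We first exhibit a probe that separates $w=w^k$ from $w'=w^{k'}$. Put

$$u_y=\frac{w_y-w'_y}{w_y+w'_y},\qquad\chi=\sum_y\frac{w_y+w'_y}2u_y^2\ge h(w,w')^2\ge\frac1{10B},\qquad g_y=1+\frac{\mathrm iu_y-u_y^2}{10\chi B}.$$

Since $|1+\mathrm iu-u^2|\le1$ for $|u|\le1$, convexity gives $|g_y|\le1$. Representing complex numbers by real $2\times2$ matrices, $G^\star(x)=\operatorname{Im}\prod_tg_{x_t}$ is a probe with scalar output.

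We have $\sum_yw_yg_y=1+z/B$, where $z=(\mathrm i-v)/10$ for some $v\in[0,2]$. Also $|(1+z/B)^B-1-z|\le|z|^2\le1/20$. Hence $G^\star[w]\ge1/20$. In the same way, $G^\star[w']\le-1/20$.

Suppose that $d_{\mathcal G}(k,k')\le4\gamma$ at the end, and hence in every round. By Lemma 8, with probability at least $1/2$ a pair of these types passes the filter and has $(G^\star[p]-G^\star[p'])/2\ge1/40$. The chain of $J$ copies of $G^\star$ thus has response at least $a40^{-J}/\sqrt2\ge7\tau$. So every round returns a chain with response at least $4\tau$.

We claim that each round moves some pair of types from $d_{\mathcal G}\le8\gamma$ to $d_{\mathcal G}>8\gamma$. If not, every pair of types falls under one of two cases.

- It already had $d_{\mathcal G}>8\gamma$. It then passes the filter with probability at most $2K^2J\beta$.
- All the new probes have $\|G[w^k]-G[w^{k'}]\|\le8\gamma$. Except with probability $2J\beta$, every factor in (5) then has norm at most $5\gamma$.

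The squared response would be at most $(5\gamma)^{2J}+\tau^2/5<\tau^2$, which proves the claim. There are fewer than $K^2$ pairs of distinct types, so this cannot happen in all $K^2$ rounds. ∎

**Completing the Proof:** call a consumer *good* if her type is common and all signatures of her list are within $\gamma$ of the values for her type. A fresh consumer fails to be good with probability at most $Ka+\tau^2/10\le2Ka$. Good consumers of the same type are adjacent. By Lemma 9, good consumers whose types are at least $\varepsilon/3$ apart are not. This proves (i).

For (ii), fix a good consumer of type $k$ with $\alpha_k\ge\delta/(4K)$. This excludes probability at most $\delta/2$. A reference list is adjacent to hers with probability at least $\delta/(8K)$. Given adjacency, the reference consumer fails to be good with probability at most $16K^2a/\delta=\varepsilon^2/100$.

Adjacency and goodness do not depend on the last item of the reference list. Given its type and earlier items, the law of that item is within Hellinger distance $\sqrt{l/H}\le\varepsilon/100$ of the type's weights. Let $\tilde w$ be the law of the last item given adjacency. Convexity of $h^2$ gives

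$$h(\tilde w,w^k)^2\le(\varepsilon/3+\varepsilon/100)^2+\varepsilon^2/100<\varepsilon^2/4.$$

The empirical distribution of $N'$ draws has expected squared Hellinger error at most $n/N'$. A reference pool of size $O(nK/(\varepsilon\delta)^2)$ therefore gives $h(\hat w(x),\tilde w)\le\varepsilon/2$, except with probability $\delta/4$. This proves (ii).

For (iii), compute the estimates of $\lceil K/\delta^2\rceil$ fresh consumers. By (ii), their empirical measure has expected transportation distance at most $\varepsilon+2\delta$ from the mixing measure. Its optimal $K$-median cost, with centres among the estimates, is at most twice that distance. Metric $K$-median has a polynomial-time $6$-approximation [8], and the triangle inequality gives (iii). ∎
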